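\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eop}{\hfill$\square$}

\title{An Elementary Approach to the Large-Sample Theory of Doubly Robust Vaccine Effectiveness Estimation under the Test-Negative Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test-negative design (TND) is widely used to monitor vaccine effectiveness (VE). Jiang, Talbot, Carazo and Schnitzer proposed a cross-fitted estimator for this design, called TNDDR. Their main theorem expresses its error as a sample average, a remainder of product order and a negligible term. We give a short, self-contained proof under the same assumptions. It consists of one conditional mean, read off a $2\times2$ table, and one variance bound. It uses no Gateaux derivative, von Mises expansion, auxiliary outcome regression or general theorem on doubly robust functionals. The argument gives finite-sample bounds with explicit constants, removes the triple-product term from the original remainder bound, and corrects a sign in the printed expansion. The efficient influence function (EIF), asymptotic normality and double robustness each follow in a few lines. Double robustness is obtained without assuming that the estimated influence function converges to the true one.
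\end{abstract}

\section{Introduction}\label{sec:intro}
Once a vaccine is in general use, its effectiveness must be followed with observational data. The test-negative design (TND) does this by enrolling patients who seek care for a given set of symptoms, and comparing the vaccination histories of those who test positive and negative for the target infection \citep{jackson2013}. Because enrolment depends on illness, the sample does not represent the population, and population effects require their own identification and estimation theory.

\citet{schnitzer2022} identified the marginal risk ratio under the TND and estimated it by inverse probability weighting, with a propensity score fitted among the controls. \citet{jiang2023} added an outcome regression to obtain the doubly robust and efficient estimator TNDDR. Their main result, Theorem~2, is an asymptotic expansion of this estimator that justifies fitting both nuisance functions by machine learning. More recently, \citet{liu2026} applied the estimator to other case--control designs, referring to \citet{jiang2023} for its large-sample properties, and \citet{andrews2026} studied targeted estimation under the TND in a partially linear logistic model.

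The only proof of this theorem that we know in the literature is the original one, which proceeds in stages. The efficient influence function (EIF) is first assembled from Gateaux derivatives of three conditional probabilities, with the covariates treated as discrete. A von Mises remainder is then computed and split in two by means of a third nuisance function. Finally, the error is decomposed and a sample-splitting lemma of \citet{kennedy2020} is applied. A second route is available through the general theory of doubly robust functionals \citep{robins2008} and of parameters with the mixed bias property \citep{rotnitzky2021}, which obtains product remainders from a bilinear influence function and a pair of moment equations.

We show that the theorem follows directly from the $2\times 2$ table of test result by vaccination status. Given the covariates, the mean of a TNDDR summand is the probability of being a control times an affine combination of the true and fitted outcome odds. The weight on the true odds is the ratio of the true to the fitted propensity score. Subtracting the target leaves a product of two errors, and the rest of the theorem is the variance of a sum of independent variables. The product formula and the sample-splitting principle are both known; our contribution is the shorter derivation. Section~\ref{sec:conc} gives the sources of each ingredient and compares the proofs.

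Section~\ref{sec:back} fixes the notation and recalls the identification result. Section~\ref{sec:meth} states the mean identity, the main theorem and its consequences. Section~\ref{sec:ex} uses two exact examples to settle how the theorem must be stated, and Section~\ref{sec:conc} concludes. The complete proof of the main theorem is Appendix~\ref{app:main}. Theorems~1 and~2 and Corollaries~1 and~2 are numbered as in the December 2024 version of \citet{jiang2023}.

\section{Background and Problem Setting}\label{sec:back}
This section describes the sampling scheme and links the population parameter to a functional of the observed-data distribution.

\subsection{Notation and target parameter}
Let $C$ denote the measured confounders, $V$ the vaccination status, and $H$ the indicator of hospitalization with the symptoms required for enrolment. Let $Y$ indicate such a hospitalization together with the target infection, so that $Y=1$ implies $H=1$. We write $\Pr$ and $\E_{\rm pop}$ for probability and expectation in the population. For two vaccination statuses $v$ and $v_0$, the marginal risk ratio is
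\[
\psi_{mRR}=\frac{\E_{\rm pop}\{\Pr(Y=1\mid V=v,C)\}}{\E_{\rm pop}\{\Pr(Y=1\mid V=v_0,C)\}},
\]
and $\mathit{VE}=1-\psi_{mRR}$. The data $Z_1,\dots,Z_n$ are independent copies of $Z=(C,V,Y)$ drawn from $P=\Pr(\,\cdot\mid H=1)$. The distribution of $C$ is arbitrary.

For a function $g$ of $Z$, write $Pg=\int g\,dP$, $\|g\|^2=Pg^2$ and $P_ng=n^{-1}\sum_k g(Z_k)$. A fitted function is held fixed in $Pg$ and $\|g\|$, whereas $\E$ averages over all randomness under TND sampling. Fix $v$, put $A=\mathbb{I}(V=v)$, and define the following functions of $C$:
\begin{itemize}
\item $\pi=P(A=1\mid Y=0,C)$, the propensity score among controls;
\item $\mu=P(Y=1\mid A=1,C)$, the outcome regression, and its odds $\theta=\mu/(1-\mu)$;
\item $m=P(Y=1\mid C)$, which will never be estimated.
\end{itemize}
In \citet{jiang2023}, $\pi$, $\mu$ and $\theta$ are written $\pi_v^0$, $\mu_v$ and $odds_v$. For these functions to be defined we take $P(Y=0,A=1\mid C)>0$ almost surely.

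\subsection{Identification}
With the debiasing weight $\omega=(1-m)/(1-\mu)$, the estimand of \citet{jiang2023} is
\begin{equation}\label{eq:psi}
\psi_v=\psi_v(P)=P(\mu\omega)=P\{(1-m)\theta\}.
\end{equation}
Their first theorem gives it a population meaning. We use it only for interpretation, and include a proof in Appendix~\ref{app:id}.

\begin{theorem}[Identification]\label{thm:id}
Suppose that $\Pr(V=v\mid C)$ and $\Pr(Y=0,H=1\mid C)$ are almost surely positive, and that control exchangeability holds in the population: $\{Y=0,H=1\}\perp V\mid C$. Then
\[
\psi_v=\frac{\E_{\rm pop}\{\Pr(Y=1\mid V=v,C)\}}{\Pr(H=1)},\qquad
\frac{\Pr(H=1\mid V=v,C)}{\Pr(H=1\mid C)}=\frac{P(A=1\mid C)}{\pi}=\omega .
\]
If the assumptions also hold for $v_0$ and $\psi_{v_0}>0$, then $\psi_{mRR}=\psi_v/\psi_{v_0}$.
\end{theorem}

\section{Methodology}\label{sec:meth}
We first compute the mean of the TNDDR summand at arbitrary values of the nuisance functions. We then state the expansion of the cross-fitted estimator and draw its consequences for $\psi_v$ and $\psi_{mRR}$.

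\subsection{The mean identity and optimality theory}\label{sec:mean}
For a working propensity score $p=p(C)$ and working odds $r=r(C)$, the summand in Equation~(6) of \citet{jiang2023} is
\begin{equation}\label{eq:phi}
\phi_{p,r}(Z)=\frac{AY}{p}+(1-Y)\Big(1-\frac{A}{p}\Big)r .
\end{equation}
Its values are listed in Table~\ref{tab:cells}. For $\epsilon\in(0,1)$, let $K_\epsilon=[\epsilon,1]\times[0,1/\epsilon]$. The table shows that $|\phi_{p,r}|\le\epsilon^{-2}$ when $(p,r)\in K_\epsilon$. We write
\[
\phi_v=\phi_{\pi,\theta},\qquad \varphi_v=\phi_v-\psi_v,\qquad R(p,r)=\psi_v-P\phi_{p,r}.
\]

\begin{table}[ht]\centering
\caption{The four cells at a given value of $C$. The first probability is $\theta$ times the second, by the definition of the odds.}\label{tab:cells}
\smallskip
\begin{tabular}{ccc}
\toprule
Cell & Probability given $C$ & Value of $\phi_{p,r}$\\
\midrule
$Y=1,\ A=1$ & $(1-m)\pi\theta$ & $1/p$\\
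$Y=0,\ A=1$ & $(1-m)\pi$ & $r-r/p$\\
$Y=0,\ A=0$ & $(1-m)(1-\pi)$ & $r$\\
$Y=1,\ A=0$ & (not needed) & $0$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[Mean identity]\label{lem:mean}
If $(\pi,\theta)$ and $(p,r)$ lie in $K_\epsilon$ almost surely, then
\begin{equation}\label{eq:R}
R(p,r)=P\Big\{(1-m)\Big(1-\frac{\pi}{p}\Big)(\theta-r)\Big\},
\qquad |R(p,r)|\le\epsilon^{-1}\|p-\pi\|\,\|r-\theta\| .
\end{equation}
In particular, $P\phi_v=\psi_v$.
\end{lemma}
\textbf{Proof:} See Appendix~\ref{app:main}.

\medskip
The quantity $R$ is the remainder of \citet{jiang2023}. For a second law $\bar P$, with nuisance functions $(\bar\pi,\bar\theta)$ in $K_\epsilon$, they define
\[
R_2^v(\bar P,P)=\psi_v(P)-\psi_v(\bar P)-(P-\bar P)\phi_{\bar\pi,\bar\theta}.
\]
Lemma~\ref{lem:mean} applied to $\bar P$ gives $\bar P\phi_{\bar\pi,\bar\theta}=\psi_v(\bar P)$, so $R_2^v(\bar P,P)=R(\bar\pi,\bar\theta)$. There is thus no need to extend the two fitted functions to an estimated distribution.

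The proof of the main theorem does not require knowing that $\varphi_v$ is the EIF. That fact is itself a consequence of Lemma~\ref{lem:mean}, obtained by holding the working functions fixed and perturbing the law.

\begin{lemma}[Efficient influence function]\label{lem:eif}
Let $(\pi,\theta)$ lie in $K_\epsilon$ almost surely. For a bounded $g$ with $Pg=0$, put $dP_t=(1+tg)\,dP$. Then, as $t\to0$,
\[
\psi_v(P_t)=\psi_v(P)+tP(\varphi_vg)+O(t^2).
\]
Hence $\varphi_v$ is the EIF of $\psi_v$ in the nonparametric model, with the usual tangent set generated by these paths.
\end{lemma}
\textbf{Proof:} See Appendix~\ref{app:eif}.

\subsection{Estimation and statistical inference}
As in Algorithm~1 of \citet{jiang2023}, split $\{1,\dots,n\}$, independently of the data, into folds $Q_1,\dots,Q_J$ of size $n/J$. The number $J\geq2$ is fixed in asymptotic statements. Let $\hat\pi_j$ and $\hat\mu_j$ be the fitted probabilities used on fold $j$. With $\hat\theta_j=\hat\mu_j/(1-\hat\mu_j)$ and $\hat\phi_j=\phi_{\hat\pi_j,\hat\theta_j}$, the TNDDR estimator and its remainder are
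\[
\hat\psi_v=\frac1n\sum_{j=1}^J\sum_{k\in Q_j}\hat\phi_j(Z_k),\qquad
R_n=\frac1J\sum_{j=1}^JR(\hat\pi_j,\hat\theta_j).
\]
The assumptions are those of the original theorem. For every $j$ and some $\epsilon\in(0,1)$:
\begin{description}
\item[A1:] $\|\hat\phi_j-\phi_v\|=o_P(1)$;
\item[A2:] $\hat\pi_j$ and $\hat\mu_j$ are fitted without the observations in $Q_j$;
\item[A3:] $\pi>\epsilon$ and $\hat\pi_j>\epsilon$ almost surely;
\item[A4:] $\mu<1-\epsilon$ and $\hat\mu_j<1-\epsilon$ almost surely.
\end{description}
By A3 and A4, the pairs $(\pi,\theta)$ and $(\hat\pi_j,\hat\theta_j)$ lie in $K_\epsilon$.

\begin{theorem}[Main theorem]\label{thm:main}
Under A1--A4,
\begin{equation}\label{eq:main}
\hat\psi_v-\psi_v=-R_n+(P_n-P)\varphi_v+o_P(n^{-1/2}),
\end{equation}
where
\begin{equation}\label{eq:bound}
|R_n|\le\frac1{\epsilon J}\sum_{j=1}^J\|\hat\pi_j-\pi\|\,\|\hat\theta_j-\theta\| .
\end{equation}
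More precisely, A2--A4 alone imply \eqref{eq:bound} and, for every $n$ and every nonrandom $f\in L_2(P)$,
\begin{equation}\label{eq:finite}
\E\Big[\big\{\hat\psi_v-\psi_v+R_n-(P_n-P)f\big\}^2\Big]\le\frac1n\sum_{j=1}^J\E\|\hat\phi_j-f\|^2 .
\end{equation}
\end{theorem}
\textbf{Proof:} See Appendix~\ref{app:main}.

\medskip
Equations \eqref{eq:main} and \eqref{eq:bound} are Equations (7) and (8) of \citet{jiang2023} with the fold index displayed, up to two differences. First, their bound has the further term $\|\hat\pi-\pi\|\|\hat m-m\|\|\hat\theta-\theta\|$. This term is nonnegative, so \eqref{eq:bound} implies their bound for any $\hat m$. Second, their Equation (7) is printed with $|R_2^v|$ where \eqref{eq:main} has the signed term $-R_n$. Section~\ref{sec:sign} shows that the sign is necessary. Their proof concludes with the remainder written as $O_P$ of their bound, and that conclusion follows from Theorem~\ref{thm:main}.

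To express \eqref{eq:bound} in terms of $\hat\mu_j$, note that A4 gives the pointwise inequality
\begin{equation}\label{eq:odds}
|\hat\theta_j-\theta|=\frac{|\hat\mu_j-\mu|}{(1-\hat\mu_j)(1-\mu)}\le\epsilon^{-2}|\hat\mu_j-\mu| .
\end{equation}
The next two corollaries correspond to the choices $f=\phi_v$ and $f=0$ in \eqref{eq:finite}.

\begin{corollary}[$\sqrt n$-consistency and asymptotic normality]\label{cor:clt}
Assume A1--A4 and $\|\hat\pi_j-\pi\|\|\hat\mu_j-\mu\|=o_P(n^{-1/2})$ for every $j$. Then
\[
\sqrt n(\hat\psi_v-\psi_v)=\sqrt n\,P_n\varphi_v+o_P(1)\rightsquigarrow\mathcal N(0,P\varphi_v^2).
\]
Given A3 and A4, assumption A1 holds whenever both nuisance estimators are consistent in $L_2(P)$. In particular, A2--A4 and the rates $\|\hat\pi_j-\pi\|=o_P(n^{-1/4})$ and $\|\hat\mu_j-\mu\|=O_P(n^{-1/4})$ suffice.
\end{corollary}
Indeed, \eqref{eq:bound} and \eqref{eq:odds} give $R_n=o_P(n^{-1/2})$, and the central limit theorem applies to the bounded, centred function $\varphi_v$. For the statement about A1, the four values in Table~\ref{tab:cells} are smooth functions of $(p,r)$ on the compact rectangle $K_\epsilon$, hence Lipschitz there. By \eqref{eq:odds}, $\|\hat\phi_j-\phi_v\|$ is therefore at most a constant times $\|\hat\pi_j-\pi\|+\|\hat\mu_j-\mu\|$.

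\begin{corollary}[Double robustness]\label{cor:dr}
Assume A2--A4. If for every $j$ either $\|\hat\pi_j-\pi\|=o_P(1)$ or $\|\hat\mu_j-\mu\|=o_P(1)$, then $\hat\psi_v-\psi_v=o_P(1)$.
\end{corollary}
Both norms are at most one, so \eqref{eq:bound} and \eqref{eq:odds} give $R_n=o_P(1)$. Taking $f=0$ in \eqref{eq:finite} gives $\E\{(\hat\psi_v-\psi_v+R_n)^2\}\le J\epsilon^{-4}/n$, which completes the proof. The original corollary also assumes A1. Dropping it matters, because A1 typically fails when one of the two models is misspecified.

\subsection{Estimation and inference for the marginal risk ratio}
The TNDDR estimator of the risk ratio is $\hat\psi_{mRR}=\hat\psi_v/\hat\psi_{v_0}$, and $\widehat{\mathit{VE}}=1-\hat\psi_{mRR}$.

\begin{corollary}\label{cor:ratio}
Let $\psi_{v_0}>0$. If the conditions of Corollary~\ref{cor:dr} hold for $v$ and $v_0$, then $\hat\psi_{mRR}$ is consistent. If those of Corollary~\ref{cor:clt} hold for $v$ and $v_0$, then
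\[
\sqrt n(\hat\psi_{mRR}-\psi_{mRR})=\sqrt n\,P_n\varphi+o_P(1)\rightsquigarrow\mathcal N(0,P\varphi^2),
\qquad \varphi=\frac{\varphi_v-\psi_{mRR}\,\varphi_{v_0}}{\psi_{v_0}},
\]
and $\varphi$ is the EIF of $\psi_{mRR}$.
\end{corollary}
In either case $\hat\psi_{v_0}>0$ with probability tending to one, and on that event
\[
\hat\psi_{mRR}-\psi_{mRR}=\frac{(\hat\psi_v-\psi_v)-\psi_{mRR}(\hat\psi_{v_0}-\psi_{v_0})}{\hat\psi_{v_0}} .
\]
Both limits follow by Slutsky's theorem. Lemma~\ref{lem:eif} and the quotient rule identify $\varphi$ as the EIF.

\section{Exact Examples}\label{sec:ex}
Two examples show that the signed remainder and the convention on $J$ reflect the theorem itself and are not artefacts of our proof. In both, there are no covariates and $(Y,A)$ is uniform on $\{0,1\}^2$, so $m=\pi=\mu=1/2$ and $\theta=1$. We take $\epsilon=1/4$ and $\delta=n^{-1/8}/4$.

\subsection{The sign and size of the remainder}\label{sec:sign}
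Use the deterministic fits $\hat\pi_j=1/2+\delta$ and $\hat\theta_j=1-\delta$. Then A1--A4 hold, and \eqref{eq:R} gives $R_n=\delta^2/(1+2\delta)>0$. The product order in \eqref{eq:bound} is therefore attained. Replacing $-R_n$ by $|R_n|$ would change the right side of \eqref{eq:main} by $2R_n$, which has order $n^{-1/4}$. Hence the expansion with an absolute value is false if read literally. The distinction disappears under the conditions of Corollary~\ref{cor:clt}.

\subsection{The number of folds}
Inequality \eqref{eq:finite} allows $J$ to grow provided that $\sum_j\E\|\hat\phi_j-\phi_v\|^2\to0$. Some restriction is necessary. Let $J=n$, $Q_k=\{k\}$ and $\xi_k=1-2A_k$, and use $\hat\pi_k=1/2$ and $\hat\theta_k=1+\delta\prod_{l\ne k}\xi_l$. Then A2--A4 hold, $\max_k\|\hat\phi_k-\phi_v\|\le\delta\to0$, and $R_n=0$. However, \eqref{eq:phi} gives
\[
\hat\phi_k(Z_k)-\phi_v(Z_k)=\delta(1-Y_k)\prod_{l=1}^n\xi_l .
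\]
Thus $|\hat\psi_v-\psi_v-(P_n-P)\varphi_v|=\delta P_n(1-Y)$, which is not $o_P(n^{-1/2})$.

\section{Conclusion and Discussion}\label{sec:conc}
The expansion of TNDDR rests on one conditional mean and one variance bound. Compared with the proof of \citet{jiang2023}, we omit the derivation of the EIF through the influence functions of its components, the expansion around an estimated distribution, and the estimator $\hat m$ with its triple product. Omitting the triple product also avoids a delicate step, since the Cauchy--Schwarz inequality does not bound the integral of three factors by their three $L_2$ norms. The single inequality \eqref{eq:finite} then serves for both asymptotic normality and double robustness.

The ingredients have clear precedents. The formula for $R$ in \eqref{eq:R} occurs as an intermediate line in Appendix~C of \citet{jiang2023}, before $\bar m$ is introduced. Conditioning on the training data is the standard argument for sample splitting \citep{schick1986,chernozhukov2018}, and \eqref{eq:finite} is a second-moment form of Lemma~2 of \citet{kennedy2020}. The principle that a second-order remainder identifies the EIF is also standard \citep{kennedy2022}, and \citet{jiang2023} invoke it to validate their derivative calculation. None of these results is assumed in our proofs.

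The closest general results are those of \citet{robins2008} and \citet{rotnitzky2021}. With $w=1/p$, the summand \eqref{eq:phi} reads $AYw+(1-Y)r-A(1-Y)wr$, which has the bilinear form they study. Lemma~\ref{lem:mean} is thus an instance of their mixed bias property. To cite Theorem~2 of \citet{rotnitzky2021}, one must first know the influence function and check conditions on the nuisance spaces and on two Riesz representers. To repeat the general argument by hand, one verifies two conditional moment equations, identifies the mean at the truth with $\psi_v$, expands the bilinear form about the truth and cancels its linear terms. In the TND, these steps are replaced by summing the rows of Table~\ref{tab:cells}, which share the factor $1-m$. This saving is smaller than the saving over the original proof, and the general theory covers many functionals that our computation does not.

Finally, Theorem~\ref{thm:main} concerns only the observed-data law and does not use control exchangeability. That assumption is what makes $\psi_v/\psi_{v_0}$ the population risk ratio. A causal reading further requires the conditions discussed by \citet{schnitzer2022}.

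\renewcommand\refname{Bibliography}
\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Proof of Theorem \ref{thm:id}}\label{app:id}
Put $h=\Pr(H=1\mid C)$, $e=\Pr(V=v\mid C)$, $y=\Pr(Y=1\mid V=v,C)$ and $s=\Pr(Y=0,H=1\mid C)$, so that $h\ge s>0$. Control exchangeability and the inclusion $\{Y=1\}\subseteq\{H=1\}$ give
\[
P(Y=1,A=1\mid C)=\frac{ey}{h},\qquad P(Y=0,A=1\mid C)=\frac{es}{h},\qquad 1-m=\frac sh .
\]
Hence $\pi=e$, $\theta=y/s$ and $(1-m)\theta=y/h$. The law of $C$ under $P$ has density $h/\Pr(H=1)$ with respect to its population law, so $\psi_v=\E_{\rm pop}(y)/\Pr(H=1)$. Each of the three expressions for the weight equals $(y+s)/h$. The factor $\Pr(H=1)$ cancels in $\psi_v/\psi_{v_0}$.\eop

\section{Proofs of Lemma \ref{lem:mean} and Theorem \ref{thm:main}}\label{app:main}
\textbf{Proof of Lemma~\ref{lem:mean}:}
Given $C$, the event $\{Y=0\}$ has probability $1-m$. By the definitions of $\pi$ and $\theta$, the events $\{Y=0,A=1\}$ and $\{Y=1,A=1\}$ have probabilities $(1-m)\pi$ and $(1-m)\pi\theta$. Therefore \eqref{eq:phi} gives
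\[
\E(\phi_{p,r}\mid C)=(1-m)\Big\{\frac{\pi}{p}\,\theta+\Big(1-\frac{\pi}{p}\Big)r\Big\}.
\]
Subtracting this from $(1-m)\theta$ leaves $(1-m)(1-\pi/p)(\theta-r)$. Integrating and using \eqref{eq:psi} gives the identity in \eqref{eq:R}. The bound follows from $0\le(1-m)/p\le1/\epsilon$ and the Cauchy--Schwarz inequality.\eop

\bigskip\noindent
\textbf{Proof of Theorem~\ref{thm:main}:}
Averaging the bound of Lemma~\ref{lem:mean} over the folds gives \eqref{eq:bound}. For \eqref{eq:finite}, put $g_j=\hat\phi_j-f$ and $S_j=\sum_{k\in Q_j}\{g_j(Z_k)-Pg_j\}$. Since $J^{-1}\sum_jP\hat\phi_j=\psi_v-R_n$ by the definition of $R_n$,
\[
\hat\psi_v-\psi_v+R_n-(P_n-P)f=\frac1n\sum_{j=1}^JS_j .
\]
Condition on the partition and on everything used to fit $\hat\phi_j$. By A2, $S_j$ is then a sum of $n/J$ independent centred variables, each with variance at most $\|g_j\|^2$. Hence $\E S_j^2\le(n/J)\,\E\|g_j\|^2$, and
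\[
\E\Big[\Big(\frac1n\sum_{j=1}^JS_j\Big)^2\Big]\le\frac{J}{n^2}\sum_{j=1}^J\E S_j^2\le\frac1n\sum_{j=1}^J\E\|g_j\|^2 .
\]
This is \eqref{eq:finite}. Now take $f=\phi_v$. Each $\|g_j\|$ is at most $2\epsilon^{-2}$ and tends to zero in probability by A1, so $\E\|g_j\|^2\to0$ by bounded convergence. The right side of \eqref{eq:finite} is thus $o(1/n)$. Since $(P_n-P)\phi_v=(P_n-P)\varphi_v$, Markov's inequality gives \eqref{eq:main}.\eop

\section{Proof of Lemma \ref{lem:eif}}\label{app:eif}
Let $|g|\le M$ and $|t|M<1$. Then $P_t$ is a probability law equivalent to $P$, and for any event $B$,
\[
P_t(B\mid C)=\frac{\E\{\mathbb{I}_B(1+tg)\mid C\}}{\E(1+tg\mid C)} .
\]
Passing from $P$ to $P_t$ therefore multiplies a ratio of two conditional probabilities given $C$ by a factor between $(1-|t|M)/(1+|t|M)$ and its reciprocal. Both $\pi$ and $\theta$ are bounded ratios of this kind. Their counterparts under $P_t$ thus satisfy $\pi_t-\pi=O(t)$ and $\theta_t-\theta=O(t)$, uniformly outside a null set, and $(\pi_t,\theta_t)$ lies in $K_{\epsilon/2}$ for small $t$.

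Apply Lemma~\ref{lem:mean} to the law $P_t$, with working functions $(p,r)=(\pi,\theta)$. It gives $\psi_v(P_t)-P_t\phi_v=O(t^2)$. On the other hand, since $Pg=0$,
\[
P_t\phi_v=P\phi_v+tP(\phi_vg)=\psi_v(P)+tP(\varphi_vg).
\]
This proves the expansion. The path $P_t$ has score $g$ at $t=0$, so $\varphi_v$ is a gradient of $\psi_v$. Bounded centred functions are dense among the centred functions in $L_2(P)$, and $\varphi_v$ is centred. It is therefore the unique centred gradient and lies in the tangent space, which means that it is the EIF.\eop

\end{document}
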